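\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\def\bbR{\mathbb{R}}
\def\E{\mathbb{E}}
\def\dd{\,\mathrm{d}}
\def\ATT{\mathrm{ATT}}
\def\hATT{\widehat{\mathrm{ATT}}}
\def\pto{\stackrel{p}{\to}}
\def\tM{\tilde{M}}

\title{\bf When the Simplex Constraint Removes the Bias of Synthetic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplex constraint of the synthetic control method is usually debated in terms of extrapolation and fit. We show that it also determines whether the estimator is correctly centered. We consider one treated unit, $M$ pre-treatment periods and $N\to\infty$ donors, with $\log N=o(M^{1/3})$. The data follow a model with a fixed number of strong, possibly nonstationary factors and satisfy an overlap condition. The donors have independent sub-Gaussian error series with a common serial correlation. We find the leading bias, with its constant, whether $N/\sqrt M$ converges or diverges. If the donors are equally noisy and $N/\sqrt M\to\infty$, the original synthetic control estimator is asymptotically equivalent to an oracle that observes the factors, for a post-treatment window of any length. The threshold $\sqrt M$ is sharp. If the noise levels differ, or the weights need not sum to one, the bias can reach the order of $\sqrt{\log(N/\sqrt M)}$ standard errors. When overlap extends to the noise levels, one extra constraint that matches them restores the oracle property. Finally, we study the Bayesian soft simplex model of Xu and Zhou with a strong sparsity prior. With i.i.d.\ Gaussian errors, its posterior leaves the simplex although the treated unit's loading is inside the donors' convex hull. With one factor and a long window, the coverage of its credible intervals tends to zero.
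\end{abstract}

\noindent{\it Keywords:} average treatment effect; convex duality; errors in variables; factor model; soft simplex constraint.

\section{Introduction}\label{sec:intro}

\subsection{Background on Synthetic Control Methods}

The synthetic control method (SCM) of \citet{AG03} and \citet{ADH10} predicts the untreated path of one unit by a weighted average of $N$ control units, or donors. The weights are fitted by least squares on $M$ pre-treatment periods. They must be nonnegative and sum to one. This simplex constraint prevents extrapolation but worsens the fit, and many variants of SCM relax it. \citet{XZ25} proposed to let the data decide. Their model, BVS-SS, selects donors by a spike-and-slab prior and learns a variance parameter that lets the weights move away from the simplex. They proved selection consistency for the hard constraint when the treated unit follows a sparse regression on the donors; see also \citet{LLKW26}. They noted that applications are often described by factor models, and left open the behavior of the method under nonstationarity and heterogeneous errors.

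In a factor model the donors are noisy measurements of the factors, so regressing on them causes an errors-in-variables bias. \citet{FP21} showed that this bias persists as $M\to\infty$ with $N$ fixed. \citet{F21} showed that it vanishes when $N$ also grows and the treated unit can be matched by diluted weights. Inference needs more than this. If the average treatment effect on the treated (ATT) is taken over a window of length comparable to $M$, its standard error is of order $M^{-1/2}$, and the bias must be known on that scale.

Several results approach this question. \citet{L20} derived the limit law for fixed $N$. \citet{H21} proved a normal approximation that allows $N\gg M$, but for one treated unit his bounds on the estimation error are of fourth-root order. \citet{CWZ18} and \citet{AAHIW21} obtained normality for modified estimators, by cross-fitting and by double weighting. \citet{AH23} studied a regularized version with many treated units. \citet{ZWZ22} and \citet{LSZ25} established asymptotic optimality of prediction risk, and \citet{MV22} proved a Bernstein--von Mises theorem for $M$ much larger than $N$. To our knowledge, the $M^{-1/2}$-scale behavior of the original estimator with one treated unit and many donors has not been determined. Nor has the role of the simplex constraint on that scale.

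\subsection{Overview of this Work}

Section~\ref{sec:model} introduces nonnegative least squares with linear matching constraints, a class that contains SCM. Section~\ref{sec:theory} states the results. They assume finitely many strong factors, errors that are independent across units, and overlap between the treated unit and the donors. Write $t_M=\sqrt{2\log(N/\sqrt M)}$ when $N>\sqrt M$.

Theorem~\ref{thm:main} identifies the bias in three regimes. In units of $M^{-1/2}$, its scale is $\sqrt M/N$ when $N=O(\sqrt M)$. When $N\gg\sqrt M$, its scale is $1/t_M$ if the constraints fix the weighted sum of the donors' noise levels, and $t_M$ in general. In each regime the constant solves an explicit convex program of fixed dimension.

For equally noisy donors, fixing the sum of the weights is the same as fixing their weighted noise level. The original SCM is then as accurate as an oracle that observes the factors once $N\gg\sqrt M$ (Corollary~\ref{cor:scm}). This is the condition under which principal components estimate loadings without first-order bias \citep{B03}, and SCM attains it without tuning and without knowing the number of factors. When the noise levels differ, SCM is pulled toward the loadings of the noisier donors, and a larger donor pool makes this worse. Theorem~\ref{thm:fix} removes that bias by matching on the estimated noise level, and gives a feasible confidence interval.

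Theorem~\ref{thm:soft} shows that letting the data choose can fail. Under a sparsity prior, BVS-SS abandons the simplex on data for which the hard-constrained least-squares estimator has the oracle property, and its credible intervals can miss the ATT with probability tending to one. Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{The Factor Model}\label{sec:model}

\subsection{Model and Estimators}

Unit $0$ is treated during the last $\tM\ge1$ of $M+\tM$ periods. The untreated outcomes are the vectors
\begin{equation}\label{eq:model}
Z_0=\mathbf F\lambda_0+\epsilon_0,\qquad Z_j=\mathbf F\lambda_j+\sigma_j\epsilon_j,\quad j=1,\dots,N,
\end{equation}
in $\bbR^{M+\tM}$. The factor matrix $\mathbf F$, the loadings $\lambda_j\in\bbR^r$ and the noise levels $\sigma_j$ are deterministic and unknown. Let $Y$, $X_j$ and $F$ be the first $M$ rows of $Z_0$, $Z_j$ and $\mathbf F$. Let $X=(X_1,\dots,X_N)$, and let $\bar f\in\bbR^r$ be the average of the last $\tM$ rows of $\mathbf F$.

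Given observed characteristics $\hat x_0,\dots,\hat x_N\in\bbR^k$, with $k\ge0$ fixed, we study any solution
\begin{equation}\label{eq:est}
\hat w\in\argmin\Big\{\|Y-Xw\|^2:\ w\ge0,\ \sum\nolimits_{j=1}^Nw_j\hat x_j=\hat x_0\Big\}.
\end{equation}
The original SCM has $\hat x_j=1$ for all $j$. Taking $k=0$ drops the adding-up constraint. Further coordinates match time-invariant characteristics, which may be estimated from the data.

\subsection{ATT Estimation and the Oracle}

For weights $w$, let $\hATT(w)$ be the average post-treatment gap between the treated unit and the weighted donors. Then $\hATT(w)-\ATT$ is the average of the last $\tM$ entries of $Z_0-\sum_jw_jZ_j$.

An oracle that observes the factors regresses $Y$ on $F$ and predicts at $\bar f$. Its error is $q^\top\epsilon_0$, where
\[
q=\begin{pmatrix}-F(F^\top F)^{-1}\bar f\\ \tM^{-1}\mathsf 1\end{pmatrix},\qquad \|q\|^2=\bar f^\top(F^\top F)^{-1}\bar f+\frac1{\tM}.
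\]
Since $q^\top\mathbf F=0$, every $w\in\bbR^N$ satisfies
\begin{equation}\label{eq:decomp}
\hATT(w)-\ATT=q^\top\epsilon_0+g^\top B(w)-\|q\|R(w),
\end{equation}
where
\[
g=\sqrt M(F^\top F)^{-1}\bar f,\qquad B(w)=\frac{F^\top(Y-Xw)}{\sqrt M},\qquad R(w)=\sum_{j=1}^Nw_j\sigma_j\frac{q^\top\epsilon_j}{\|q\|}.
\]
The vector $B(w)$ measures how much of the factors is left in the pre-treatment residual. It carries the bias. We call $\hat w$ \emph{oracle-equivalent} if $\hATT(\hat w)-\ATT=q^\top\epsilon_0+o_p(\|q\|)$.

\section{Theoretical Results}\label{sec:theory}

\subsection{The Bias under Hard Constraints}

Limits are taken as $M\to\infty$, and $\tM$ may depend on $M$ in any way. The letters $c,C$ denote positive constants that do not depend on $M$.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The number of factors $r$ is fixed, and $F^\top F\succeq cMI$.
\item\label{A2} For $j\ge1$, $\epsilon_j=\Psi\xi_j$. The entries of all the $\xi_j$ are independent and uniformly sub-Gaussian, with mean zero and variance one. The deterministic matrix $\Psi$ has $\|\Psi\|\le C$, and its first $M$ rows $\Psi_0$ satisfy $\|\Psi_0\|_F^2=M$. The vector $\epsilon_0$ is independent of the $\xi_j$, and $\E|a^\top\epsilon_0|^3\le C$ for all unit vectors $a$. Moreover, $\|\Psi_0^\top(Y-F\lambda_0)\|/\sqrt M\pto\omega>0$.
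\item\label{A3} There are deterministic $x_j$ with $\hat x_0\pto x_0$ and $\max_{j\ge1}\|\hat x_j-x_j\|=o_p(1/\log N)$. Put $v_j=(x_j,\lambda_j)$. The empirical distribution of $(v_j,\sigma_j)_{j=1}^N$ converges weakly to a law $G$ whose support is compact and contains all these points. On $\supp G$ we have $\sigma>0$ and $\iota^\top v\ge1$ for some vector $\iota$. The fixed vector $v_0$ is in the interior of the convex cone generated by the values of $v$ on $\supp G$.
\item\label{A4} $N\to\infty$ and $\log N=o(M^{1/3})$.
\end{enumerate}

Assumption~\ref{A1} allows trends and puts no restriction on the factors after treatment. It implies $\|g\|\le C\|q\|$. Assumption~\ref{A2} allows serial correlation. For serially i.i.d.\ errors, $\omega$ is the standard deviation of the treated unit's error. Assumption~\ref{A3} is the overlap condition. For the original SCM, the vector $\iota$ exists automatically, and the last requirement says that $\lambda_0$ is interior to the convex hull of the donors' limiting loadings. We write $\theta_\lambda$ for the last $r$ coordinates of $\theta\in\bbR^{k+r}$, and use the same notation for sets.

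\begin{theorem}\label{thm:main}
Suppose \ref{A1}--\ref{A4} hold. Write $B=B(\hat w)$ and $R=R(\hat w)$.
\begin{enumerate}[label=(\roman*)]
\item Let $N/\sqrt M\to\infty$, and suppose $\sigma=\pi^\top x$ on $\supp G$ for some $\pi\in\bbR^k$. Then
\[
t_MB\pto\omega\,\eta_\lambda,\qquad R\pto0,
\]
where $\eta$ is the unique solution of $\int(v/\sigma)\exp(v^\top\eta/\sigma)\dd G=v_0$. In particular, $\hat w$ is oracle-equivalent.
\item Let $N/\sqrt M\to\infty$. Then
\[
\dist(B/t_M,\,-\omega\,\Theta_\lambda)\pto0,\qquad R/t_M\pto0,
\]
where $\Theta$ is the nonempty compact set of solutions of the linear program
\begin{equation}\label{eq:LP}
\text{minimize }\theta^\top v_0\quad\text{subject to}\quad\theta^\top v\ge\sigma\text{ on }\supp G.
\end{equation}
\item Let $N/\sqrt M\to\nu\in[0,\infty)$. Then
\[
\dist(NB/\sqrt M,\,\Theta^\nu_\lambda)\pto0,\qquad R\pto0,
\]
where, with $\zeta\sim\mathcal N(0,1)$, $\Theta^\nu$ is the nonempty compact set of minimizers of
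\begin{equation}\label{eq:crit}
\frac12\int\E\big(v^\top\theta/\sigma+\omega\nu\zeta\big)_+^2\dd G-\theta^\top v_0.
\end{equation}
This set is a single point if $\nu>0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:main}. The vector $B$ is a Lagrange multiplier for matching the loadings, so it can be read from a dual problem of fixed dimension. Duals of penalized SCM were used by \citet{BFR21} and \citet{AH23}. There is no penalty in \eqref{eq:est}, but the donors' noise supplies a quadratic one, together with a random linear term.

That term rewards donors whose errors happen to correlate with those of the treated unit. When $N\gg\sqrt M$, weight goes to donors whose standardized correlation is about $t_M$. Their reward per unit of weight is proportional to $t_M\sigma_j$. To first order, the estimator therefore maximizes $\sum_jw_j\sigma_j$, and \eqref{eq:LP} is the dual of this problem. It accepts a mismatch in the loadings whenever the mismatch buys more noise. If the constraints fix $\sum_jw_j\sigma_j$, this incentive disappears. The remaining cost is that of shifting the selection toward suitable loadings. Far in a Gaussian tail, a shift of order $1/t_M$ is enough.
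\end{proof}

For the original SCM with equal noise levels, $\eta_\lambda/\sigma$ is the exponential tilt that moves the mean loading of the donors to $\lambda_0$. It is the multiplier that entropy balancing \citep{H12} would produce if the loadings were observed.

A nonzero $B$ affects the ATT through $g^\top B$. We state the negative consequences in the following design, where $|g|\ge c\|q\|$.
\begin{enumerate}
\item[(D)] There is one factor, $F^\top F\le CM$, $|\bar f|\ge c$, and $\tM\ge cM$.
\end{enumerate}
Let $\bar\sigma$ be the least concave function, on the convex hull of the loadings in $\supp G$, such that $\bar\sigma(\lambda)\ge\sigma$ on $\supp G$.

\begin{corollary}\label{cor:scm}
Suppose \ref{A1}--\ref{A4} hold for the estimator considered.
\begin{enumerate}[label=(\alph*)]
\item Let all $\sigma_j$ be equal. The original SCM is oracle-equivalent if $N/\sqrt M\to\infty$. If (D) holds and $\lambda_0\ne\int\lambda\dd G$, this condition is also necessary.
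\item Let $N/\sqrt M\to\infty$, and let $\bar\sigma$ be differentiable at $\lambda_0$. The original SCM satisfies $B/t_M\pto-\omega\nabla\bar\sigma(\lambda_0)$.
\item Let $N/\sqrt M\to\infty$ and $k=0$. Then $\lambda_0^\top B/t_M$ converges in probability to a strictly negative constant, even if all $\sigma_j$ are equal.
\end{enumerate}
Under (D), the error $|\hATT(\hat w)-\ATT|$ is of exact order $t_M\|q\|$ in probability in case (c), and in case (b) when $\nabla\bar\sigma(\lambda_0)\ne0$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:fix}.\end{proof}

For an example of (b), take serially i.i.d.\ Gaussian errors and one factor with $F^\top F=\tM=M$ and $\bar f=1$. Let $\lambda$ be uniform on $[1,2]$, and let $\sigma/\lambda$ be independent of $\lambda$ and uniform on $[1/2,1]$. Then $\bar\sigma(\lambda)=\lambda$. For every $\lambda_0\in(1,2)$, SCM underestimates the effect by $(1+o_p(1))\sqrt{\log(N/\sqrt M)}$ oracle standard errors.

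\subsection{Inference with Heterogeneous Errors}

Theorem~\ref{thm:main}(i) suggests matching on the noise level. Suppose $r$ is known. Let $U\in\bbR^{N\times r}$ contain the leading right singular vectors of $X$, and let $\hat P$ be the projection onto the columns of $XU$. Let $\bar Z\in\bbR^N$ contain the donors' post-treatment averages. With $X_0=Y$, define
\[
\hat\sigma_j=\frac{\|(I-\hat P)X_j\|}{\sqrt M},\qquad \hat q^2=\bar Z^\top U(U^\top X^\top XU)^{-1}U^\top\bar Z+\frac1{\tM}.
\]

\begin{theorem}\label{thm:fix}
Suppose \ref{A1}, \ref{A2} and \ref{A4} hold, $N/\sqrt M\to\infty$, and $\|Y-F\lambda_0\|/\sqrt M\pto\sigma_0$. Suppose the conditions of \ref{A3} on $(v_j,\sigma_j)$ and $v_0$ hold with $x_j=(1,\sigma_j)$, $j\ge0$. Then SCM with the additional constraint $\sum_jw_j\hat\sigma_j=\hat\sigma_0$ is oracle-equivalent.

Suppose also that the entries of $\epsilon_0$ are i.i.d.\ with mean zero and variance $\sigma_0^2$, and that either they are Gaussian or $\|q\|_\infty=o(\|q\|)$. Then
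\[
\frac{\hATT(\hat w)-\ATT}{\hat\sigma_0\,\hat q}\ \Rightarrow\ \mathcal N(0,1).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:fix}.\end{proof}

Here overlap means that $(\sigma_0,\lambda_0)$ is interior to the convex hull of the donors' limiting pairs $(\sigma,\lambda)$. The weights still lie in the simplex and still solve one quadratic program.

\subsection{Behavior of the Soft Simplex Constraint}

The working model of \citet{XZ25} is $Y\sim\mathcal N(Xw,\phi^{-1}I)$. Given a set $\gamma$ of selected donors, $w$ vanishes outside $\gamma$, and
\begin{gather*}
w_\gamma\mid\mu,\tau,\phi\sim\mathcal N(\mu_\gamma,(\tau/\phi)I),\qquad \mu_\gamma\sim\text{symmetric Dirichlet},\\
\tau\sim\mathrm{Gamma}(a_1,a_2),\qquad\phi\sim\mathrm{Gamma}(\kappa_1/2,\kappa_2/2).
\end{gather*}
We fix the hyperparameters and give $\gamma$ prior mass proportional to $e^{-p|\gamma|}$ for $1\le|\gamma|\le L$. The choice $L=N$ is allowed. Their consistency theorem uses a penalty $p$ that is a large multiple of $L\log N$. Let $\Pi(\cdot\mid Y,X)$ denote the posterior.

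\begin{theorem}\label{thm:soft}
Suppose \ref{A1}, \ref{A3} with $x_j=1$, and \ref{A4} hold. Let the error terms of all units in \eqref{eq:model} be i.i.d.\ $\mathcal N(0,\sigma^2)$. Assume $F^\top F\preceq CMI$, $\lambda_0\neq0$, $N\ge\sqrt M$ and $L\to\infty$. There is $\delta_0>0$ with the following property. For every $A>0$ there is $C_0$ such that, if $C_0\log N\le p=o(M)$,
\[
\Pi\Big(\|w\|_1\le1-\delta_0,\ \ \lambda_0^\top B(w)\ge A\sqrt{\log N}\ \Big|\ Y,X\Big)\pto1.
\]
If (D) also holds and $C_0$ is large enough, an equal-tailed credible interval of any fixed level, formed from the posterior of $\hATT(w)$, covers the ATT with probability tending to zero.
\end{theorem}
\begin{proof}See Appendix~\ref{app:soft}.\end{proof}

When $N/\sqrt M\to\infty$, the original SCM is oracle-equivalent on the same data. The likelihood prefers to select donors with loadings beyond $\lambda_0$ and to scale them down, because this lowers their noise. The gain in fit comes with a bias that dominates the standard error. Posterior evidence against the simplex therefore need not mean that the treated unit's loading is outside the convex hull.

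\section{Conclusion and Future Directions}\label{sec:conclusion}

With many donors, the bias of synthetic control depends on whether its constraints fix the weighted noise level. The adding-up constraint does this for equally noisy donors, and one further constraint does it for unequal ones. A soft constraint learned under a sparsity prior gives up this protection.

The results have limits. The factor $1/t_M$ decays slowly, so the term $\omega g^\top\eta_\lambda/t_M$ may matter at practical sample sizes; we have not studied this numerically. Weak factors, dependence across units and treated units on the boundary of the convex hull are excluded. Theorem~\ref{thm:soft} does not cover the fixed inclusion probability used in the simulations of \citet{XZ25}. It also excludes a common additive time effect, which would itself push the sum of the weights toward one.

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
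\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\large\bf APPENDIX}\end{center}

\section{The Dual Problem}\label{app:dual}

\subsection{High-probability Events}

Let $P$ be the projection onto the columns of $F$, and put $e=(I-P)Y$. Let $E=\Psi_0(\xi_1,\dots,\xi_N)$. With $X_0=Y$, define
\[
\hat\lambda_j=(F^\top F)^{-1}F^\top X_j,\qquad\hat v_j=(\hat x_j,\hat\lambda_j),\qquad\hat\lambda(w)=\sum\nolimits_{j\ge1}w_j\hat\lambda_j.
\]
Then $B(w)=M^{-1/2}F^\top F(\hat\lambda_0-\hat\lambda(w))$, and
\begin{equation}\label{eq:rss}
\|Y-Xw\|^2=\|F(\hat\lambda_0-\hat\lambda(w))\|^2+\|e-(I-P)E\,\mathrm{diag}(\sigma_j)\,w\|^2.
\end{equation}

We use Theorem~1.1 of \citet{JLPY22}. Let $\Xi$ have independent, centered, isotropic and uniformly sub-Gaussian rows. Let $H$ be a fixed matrix, and let $T$ be a set with Gaussian width $\mathrm w(T)$ and radius $\mathrm{rad}(T)$. With probability at least $1-3e^{-x^2}$,
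\[
\sup_{u\in T}\big|\,\|H\Xi u\|-\|H\|_F\|u\|\,\big|\le C\|H\|\{\mathrm w(T)+x\,\mathrm{rad}(T)\}.
\]
Take $H=(I-P)\Psi_0$, for which $\|H\|_F^2=M-O(1)$, and let $T$ be the unit $\ell_1$ ball. Together with a sub-Gaussian union bound, this shows that, with probability tending to one,
\begin{equation}\label{eq:events}
\begin{gathered}
\big|\,\|(I-P)Eu\|-\sqrt M\|u\|\,\big|\le C\sqrt{\log N}\,\|u\|_1\quad\text{for all }u\in\bbR^N,\\
\max_{0\le j\le N}\|\hat\lambda_j-\lambda_j\|\le C\sqrt{(\log N)/M}.
\end{gathered}
\end{equation}
For $j=0$ we used $\hat\lambda_0-\lambda_0=O_p(M^{-1/2})$. By \ref{A3} and \ref{A4}, it follows that $\hat v_0\pto v_0$ and $\max_{j\ge1}\|\hat v_j-v_j\|=o_p(1/\log N)$.

Put $\hat\omega=\|\Psi_0^\top e\|/\sqrt M$. Since $\|P(Y-F\lambda_0)\|=O_p(1)$, we have $\hat\omega\pto\omega$. Define
\[
a=\frac{\Psi_0^\top e}{\hat\omega\sqrt M},\qquad a'=\frac{\Psi^\top q}{\|q\|},\qquad z_j=a^\top\xi_j,\qquad y_j=a'^\top\xi_j.
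\]
Thus $\|a\|=1$, $\|a'\|\le C$ and $R(w)=\sum_jw_j\sigma_jy_j$. The cubes of the column norms of $\Psi_0$ sum to at most $CM$. The moment condition on $\epsilon_0$ therefore gives
\begin{equation}\label{eq:deloc}
\sum\nolimits_i|a_i|^3+|a^\top a'|=O_p(M^{-1/2}).
\end{equation}
In Appendices~\ref{app:dual} and~\ref{app:main}, expectations involving $(z_j,y_j)$ are conditional on $\epsilon_0$. They are computed on the event that the left side of \eqref{eq:deloc} is at most a fixed multiple of $M^{-1/2}$. That event has probability arbitrarily close to one, so this suffices for convergence in probability. Conditionally, the pairs $(z_j,y_j)$ are independent.

\subsection{Tail Estimates}

Part (b) of the next lemma is proved by Cram\'er's change of measure; see \citet[Chapter VIII]{P75} for the classical theory.

\begin{lemma}\label{lm:tail}
Let $t\to\infty$ with $t=O(\sqrt{\log N})$. The following hold uniformly in $j$, in $|h|\le1$, and in bounded $x$ and $\nu$.
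\begin{enumerate}[label=(\alph*)]
\item $\log\E\exp\{t(z_j+hy_j)\}\le t^2/2+C_1h^2t^2+o(1)$ for a constant $C_1$.
\item For $m\in\{1,2,4\}$,
\[
\E\Big(z_j-t+\frac{x+hy_j}{t}\Big)_+^m=\frac{m!\,e^{-t^2/2}}{\sqrt{2\pi}\,t^{m+1}}\exp\{x+O(h^2)+o(1)\}.
\]
\item $\E(x+\nu z_j)_+^2-\E(x+\nu\zeta)_+^2\to0$ and $\E[y_j(x+\nu z_j)_+]\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K_i$ be the cumulant generating function of $\xi_{ji}$. It satisfies $K_i(u)\le Cu^2$ everywhere, and its third derivative is uniformly bounded on bounded intervals. Treating $|u'|\le1$ and $|u'|>1$ separately, we get
\[
K_i(u+u')\le u^2/2+uu'+C(|u|^3+u'^2)\qquad\text{for }|u|\le1.
\]
Take $u=ta_i$ and $u'=tha_i'$, and sum over $i$. Since $t^3=o(\sqrt M)$, \eqref{eq:deloc} gives (a).

For (b), put $d=a+ha'/t$ and $W=d^\top\xi_j$. Then
\[
t^2\|d\|^2=t^2+O(h^2)+o(1),\qquad t^3\sum\nolimits_i|d_i|^3=O(|h|^3)+o(1).
\]
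Hence $\log\E e^{tW}=t^2/2+O(h^2)+o(1)$. Let $\tilde\E$ denote expectation under the law tilted by $e^{tW}$. Under this law the coordinates remain independent and have bounded third moments. Expanding $K_i'$ and $K_i''$ shows that $S=W-t+x/t$ has mean $O(1/t)$ and variance $1+O(t^{-2})$. By the Berry--Esseen theorem, its distribution function is within $O(t^{-3})$ of the normal one with these moments. The function $s\mapsto s_+^me^{-ts}$ has total variation $O(t^{-m})$. Therefore
\[
\tilde\E[S_+^me^{-tS}]=(1+o(1))\,m!\,t^{-m-1}/\sqrt{2\pi}.
\]
The identity $\E S_+^m=e^{x-t^2}\,\E e^{tW}\,\tilde\E[S_+^me^{-tS}]$ proves (b).

The first claim in (c) follows from Lyapunov's theorem and uniform integrability. If $f$ has bounded first and second derivatives, Taylor expansion gives $\E[\xi_{ji}f(z_j)]=a_i\E f'(z_j)+O(a_i^2)$. So
\[
\E[y_jf(z_j)]=a^\top a'\,\E f'(z_j)+O\Big(\sum\nolimits_i|a_i'|a_i^2\Big)\to0.
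\]
Uniform approximation of $z\mapsto(x+\nu z)_+$ by such functions proves the second claim.
\end{proof}

\subsection{Duality and Decoupling}

Choose $K=K_M\to\infty$ with $K^2(\log N)^{3/2}=o(\sqrt M)$, which \ref{A4} allows. Let
\[
\mathcal U=\{u\ge0:\|u\|_1\le K\sqrt M\},\qquad\Gamma=E^\top(I-P)E/M.
\]
For $\beta\in\bbR^{k+r}$ and $h\in\bbR$, define the convex functions
\begin{align*}
D(\beta,h)&=\max_{u\in\mathcal U}\Big\{\sum\nolimits_ju_j\big(z_j+hy_j+\hat v_j^\top\beta/\sigma_j\big)-\tfrac12u^\top\Gamma u\Big\},\\
Q(\beta,h)&=D(\beta,h)-\frac{\sqrt M}{\hat\omega}\,\beta^\top\hat v_0+\frac M2\,\beta_\lambda^\top(F^\top F)^{-1}\beta_\lambda.
\end{align*}
By \ref{A1}, the last term of $Q$ is $O(\|\beta_\lambda\|^2)$.

\begin{lemma}\label{lm:dual}
With probability tending to one, \eqref{eq:est} has a solution, and there is a vector $b$ with $b_\lambda=B/\hat\omega$ such that
\begin{equation}\label{eq:subgrad}
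Q(\beta,h)\ge Q(b,0)+h\sqrt M\,R/\hat\omega\qquad\text{for all }\beta,h.
\end{equation}
In particular, $b$ minimizes $Q(\cdot,0)$.
\end{lemma}

\begin{proof}
Finitely many points of $\supp G$ generate a cone with $v_0$ in its interior. This property survives small perturbations, and each of these points has donors arbitrarily near it for large $M$. So with probability tending to one, some $w^\circ\ge0$ satisfies $\sum_jw_j^\circ\hat v_j=\hat v_0$. The quadratic program is then feasible and attains its minimum.

Since $\iota^\top\hat v_j\ge1/2$, we have $\|w^\circ\|_1=O_p(1)$. By \eqref{eq:rss} and \eqref{eq:events}, $\|Y-X\hat w\|^2\le\|Y-Xw^\circ\|^2=O_p(M)$. Then \eqref{eq:rss} and \ref{A1} give $\hat\lambda(\hat w)=O_p(1)$. Hence $\|\hat w\|_1\le2\iota^\top\sum_j\hat w_j\hat v_j=O_p(1)$. The vector $\hat u$ with $\hat u_j=\sqrt M\sigma_j\hat w_j/\hat\omega$ thus lies in $\mathcal U$ with probability tending to one.

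The derivative of $\frac12\|Y-Xw\|^2$ in $w_j$ at $\hat w$ is
\[
-\sqrt M\,\hat\lambda_j^\top B+\hat\omega\sqrt M\,\sigma_j(\Gamma\hat u-z)_j.
\]
The Karush--Kuhn--Tucker conditions therefore give $b$, with $b_\lambda=B/\hat\omega$, such that $(\Gamma\hat u)_j\ge z_j+\hat v_j^\top b/\sigma_j$ for all $j$, with equality when $\hat u_j>0$. So $\hat u$ attains the maximum in $D(b,0)$. Using $\hat u$ as a candidate in $D(\beta,h)$ gives
\[
D(\beta,h)\ge D(b,0)+(\beta-b)^\top\sum\nolimits_j\hat u_j\hat v_j/\sigma_j+h\sqrt M\,R/\hat\omega.
\]
The constraints and the formula for $B$ show that
\[
\sum\nolimits_j\hat u_j\hat v_j/\sigma_j=\sqrt M\,\hat v_0/\hat\omega-\big(0,\ M(F^\top F)^{-1}b_\lambda\big).
\]
This is minus the gradient at $b$ of the last two terms of $Q$. Their convexity proves \eqref{eq:subgrad}.
\end{proof}

The next lemma replaces $D$ by a sum of one-dimensional expectations.

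\begin{lemma}\label{lm:decouple}
Let $\alpha,\beta,h$ be deterministic sequences with $c/\sqrt{\log N}\le\alpha=o(\sqrt M)$ and $\|\beta\|=O(\alpha\log N)$. Put $s_j=z_j+hy_j+v_j^\top\beta/\sigma_j$. Suppose that for some fixed $\delta>0$,
\begin{equation}\label{eq:mom}
\sum\nolimits_j\E(s_j+\delta\alpha)_+^m=O(\alpha^{m-1}\sqrt M),\qquad m=1,2,4.
\end{equation}
Then $D(\beta,h)=\frac12\sum_j\E(s_j)_+^2+o_p(\alpha\sqrt M)$.
\end{lemma}

\begin{proof}
Define $\hat s_j$ like $s_j$, with $\hat v_j$ in place of $v_j$. Then $\max_j|\hat s_j-s_j|=o_p(\alpha)$. The case $m=1$ of \eqref{eq:mom} gives
\[
\|\hat s_+\|_1=O_p(\sqrt M),\qquad\|\hat s_+\|^2-\|s_+\|^2=o_p(\alpha\sqrt M).
\]
In particular, $\hat s_+\in\mathcal U$ with probability tending to one. By the other two cases, $\|s_+\|^2$ has mean $O(\alpha\sqrt M)$ and variance $O(\alpha^3\sqrt M)=o(\alpha^2M)$.

Let $\varepsilon=CK\sqrt{\log N}$, so that $\varepsilon^2=o(\alpha\sqrt M)$. For $u\in\mathcal U$, \eqref{eq:events} gives
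\begin{equation}\label{eq:gram}
\big|u^\top\Gamma u-\|u\|^2\big|\le2\varepsilon\|u\|+\varepsilon^2.
\end{equation}
Also, $\hat s^\top u-\frac12\|u\|^2\le\frac12\|\hat s_+\|^2-\frac12\|u-\hat s_+\|^2$ for $u\ge0$. For an upper bound on $D$, use $\|u\|\le\|\hat s_+\|+\|u-\hat s_+\|$ and maximize over the last norm. For a lower bound, take $u=\hat s_+$. We obtain
\[
\big|D(\beta,h)-\tfrac12\|\hat s_+\|^2\big|\le\varepsilon\|\hat s_+\|+\varepsilon^2=o_p(\alpha\sqrt M).\qedhere
\]
\end{proof}

We also need a standard convexity argument, familiar in econometrics from \citet{P91}. The version below follows from Theorems~7.17 and~7.33 of \citet{RW98}, applied along subsequences that converge almost surely on a countable dense set.

\begin{lemma}\label{lm:convex}
Let $f_M$ be random finite convex functions on $\bbR^d$. Let $f:\bbR^d\to(-\infty,\infty]$ be convex and lower semicontinuous, finite on some nonempty open set, and with a nonempty bounded set of minimizers. Suppose $f_M(\theta)\pto f(\theta)$ for all $\theta$ in a dense set. If $\theta_M$ minimizes $f_M$, then $f_M(\theta_M)\pto\min f$ and $\dist(\theta_M,\argmin f)\pto0$.
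\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The overlap condition implies that the values of $v$ span $\bbR^{k+r}$, and that
\begin{equation}\label{eq:overlap}
\theta\ne0\ \text{ and }\ \theta^\top v\le0\text{ on }\supp G\quad\Longrightarrow\quad\theta^\top v_0<0.
\end{equation}
In parts (i) and (ii), define $t$ by
\begin{equation}\label{eq:t}
Ne^{-t^2/2}=\sqrt{2\pi}\,t^2\sqrt M.
\end{equation}
Then $t\to\infty$, $t/t_M\to1$ and $t=O(\sqrt{\log N})$.

\subsection{Matched Noise Levels}

Let $\beta_0=-t(\pi,0)$, so that $v_j^\top\beta_0/\sigma_j=-t$. Fix $\theta$ and $|h|\le1$. At the point $(\beta_0+\theta/t,\,h/t)$ we have
\[
s_j=z_j-t+(v_j^\top\theta/\sigma_j+hy_j)/t.
\]
Lemma~\ref{lm:tail}(b) and \eqref{eq:t} verify \eqref{eq:mom} with $\alpha=1/t$. By Lemma~\ref{lm:decouple} and weak convergence to $G$,
\begin{equation}\label{eq:bal}
\frac t{\sqrt M}\,D(\beta_0+\theta/t,\,h/t)=e^{O(h^2)}\int e^{v^\top\theta/\sigma}\dd G+o_p(1).
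\end{equation}
The quadratic term of $Q$ is $O(t^{-2})$ here. Hence
\[
\frac t{\sqrt M}\Big\{Q(\beta_0+\theta/t,0)+\frac{\sqrt M}{\hat\omega}\beta_0^\top\hat v_0\Big\}\ \pto\ f(\theta)=\int e^{v^\top\theta/\sigma}\dd G-\frac{\theta^\top v_0}\omega.
\]
The limit is strictly convex. By \eqref{eq:overlap} it tends to infinity along every ray, so it has a unique minimizer $\theta^*$. The first-order condition shows that $\eta=\theta^*+(\log\omega)(\pi,0)$, and so $\theta^*_\lambda=\eta_\lambda$. Lemmas~\ref{lm:dual} and~\ref{lm:convex} give $t(b-\beta_0)\pto\theta^*$. Thus $tB\pto\omega\eta_\lambda$.

Now apply \eqref{eq:subgrad} at $(\beta_0+\theta^*/t,\,\pm h/t)$, with $h>0$. By \eqref{eq:bal} and the convergence of the minimum values, $h|R|\le Ch^2+o_p(1)$. Since $h$ is arbitrary, $R\pto0$. Oracle equivalence follows from \eqref{eq:decomp} and $\|g\|\le C\|q\|$. This proves (i).

\subsection{General Noise Levels}

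Fix $\theta$ and $|h|\le1$. First suppose that $v^\top\theta/\sigma\ge1+C_1h^2+2\delta$ on $\supp G$ for some $\delta>0$. Take $\beta=-t\theta$ and $\alpha=t$. Since $x_+^m\le Ce^{tx}$, Lemma~\ref{lm:tail}(a) and \eqref{eq:t} give
\[
\sum\nolimits_j\E(s_j+\delta t)_+^m\le CNe^{-t^2/2-\delta t^2}=o(\sqrt M).
\]
By Lemma~\ref{lm:decouple}, $D(-t\theta,h)=o_p(t\sqrt M)$. The quadratic term of $Q$ is $O(t^2)$, so
\begin{equation}\label{eq:feas}
Q(-t\theta,h)/(t\sqrt M)\pto\theta^\top v_0/\omega.
\end{equation}

Next suppose that $\theta$ is infeasible for \eqref{eq:LP}. For some $\delta>0$, there is then a set $\mathcal J$ of at least $cN$ donors with $v_j^\top\theta/\sigma_j\le1-2\delta$. Fix $x>0$. Put $u_j=(z_j-t+x/t)_+$ for $j\in\mathcal J$, and $u_j=0$ otherwise. Lemma~\ref{lm:tail}(b) and Chebyshev's inequality show that $\|u\|^2=O_p(\sqrt M/t)$ and that, with probability tending to one,
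\[
ce^x\sqrt M\le\|u\|_1\le2e^x\sqrt M.
\]
With probability tending to one, we also have $z_j-t\hat v_j^\top\theta/\sigma_j\ge\delta t$ whenever $u_j>0$. Using this $u$ and \eqref{eq:gram},
\[
D(-t\theta,0)/(t\sqrt M)\ge c\delta e^x-o_p(1).
\]
Since $x$ is arbitrary, $Q(-t\theta,0)/(t\sqrt M)\pto\infty$.

Let $f(\theta)=\theta^\top v_0/\omega$ for feasible $\theta$, and $f(\theta)=\infty$ otherwise. We have shown convergence to $f$ at strictly feasible points and at infeasible points, which together are dense. Large multiples of $\iota$ are strictly feasible. By \eqref{eq:overlap}, the objective increases along every nonzero recession direction of the feasible set. So $\Theta$ is nonempty and compact. Lemmas~\ref{lm:dual} and~\ref{lm:convex} give $\dist(-b/t,\Theta)\pto0$, which is the claim for $B$.

Take $\theta^*\in\Theta$, $h\in(0,1]$ and $\theta=\{1+(C_1+1)h^2\}\theta^*$. Apply \eqref{eq:subgrad} at $(-t\theta,\pm h)$. By \eqref{eq:feas} and the convergence of the minimum values, $h|R|/t\le Ch^2+o_p(1)$. This proves (ii).

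\subsection{At Most Order $\sqrt M$ Donors}

Take $\alpha=\sqrt M/N$, and fix $\theta$ and $h$. At the point $(\alpha\theta,\alpha h)$ we have
\[
s_j/\alpha=v_j^\top\theta/\sigma_j+(N/\sqrt M)z_j+hy_j.
\]
These variables have bounded moments and $N\alpha=\sqrt M$, so \eqref{eq:mom} holds. The quadratic term of $Q$ is $O(\alpha^2)=o(\alpha\sqrt M)$. Lemmas~\ref{lm:tail}(c) and~\ref{lm:decouple} give
\[
\frac{Q(\alpha\theta,0)}{\alpha\sqrt M}\ \pto\ f(\theta)=\frac12\int\E(v^\top\theta/\sigma+\nu\zeta)_+^2\dd G-\frac{\theta^\top v_0}\omega.
\]
By \eqref{eq:overlap}, $f$ tends to infinity along every ray. It is strictly convex if $\nu>0$. The function \eqref{eq:crit} equals $\omega^2f(\theta/\omega)$. The claim for $B$ now follows from Lemmas~\ref{lm:dual} and~\ref{lm:convex}.

For $R$, use $(x+x')_+^2\le x_+^2+2x_+x'+x'^2$ and the second part of Lemma~\ref{lm:tail}(c). With Lemma~\ref{lm:decouple}, they give
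\[
Q(\alpha\theta,\alpha h)/(\alpha\sqrt M)\le f(\theta)+Ch^2+o_p(1).
\]
Take $\theta$ to be a minimizer of $f$. Then \eqref{eq:subgrad}, with both signs of $h$, yields $|h||R|\le Ch^2+o_p(1)$. This proves (iii).\qed

\section{Proofs of Corollary~\ref{cor:scm} and Theorem~\ref{thm:fix}}\label{app:fix}

\begin{proof}[Proof of Corollary~\ref{cor:scm}]
Sufficiency in (a) is Theorem~\ref{thm:main}(i). If $N/\sqrt M$ does not diverge, pass to a subsequence on which it has a finite limit $\nu$. Suppose a minimizer of \eqref{eq:crit} has $\theta_\lambda=0$. Its first-order condition says that $(1,\lambda_0)$ is a multiple of $\int(1,\lambda)\dd G$, so $\lambda_0=\int\lambda\dd G$. This is excluded, and hence the compact set $\Theta_\lambda^\nu$ does not contain zero. By Theorem~\ref{thm:main}(iii), $|B|$ stays away from zero while $R\pto0$. Under (D), \eqref{eq:decomp} then rules out oracle equivalence.

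For (b), the feasible points of \eqref{eq:LP} are the affine majorants of $\bar\sigma$. The optimal ones touch it at the interior point $\lambda_0$, so their slope is $\nabla\bar\sigma(\lambda_0)$. For (c), we have $v_0=\lambda_0$, so $\lambda_0^\top B/t_M$ tends to $-\omega$ times the value of \eqref{eq:LP}. This value is positive by \eqref{eq:overlap} applied to $-\theta$. The last claim follows from \eqref{eq:decomp}, because $q^\top\epsilon_0=O_p(\|q\|)$ and $R=o_p(t_M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fix}]
Let $\Lambda$ have rows $\lambda_j^\top$, and put $\varrho=M^{-1/2}+N^{-1/2}$. Overlap gives $\Lambda^\top\Lambda\succeq cNI$. So the $r$th singular value of $F\Lambda^\top$ is at least $c\sqrt{MN}$. The noise matrix has independent sub-Gaussian columns, and therefore
\[
\|X-F\Lambda^\top\|=O_p(\sqrt M+\sqrt N)=O_p(\varrho\sqrt{MN}).
\]
By the standard perturbation bound for singular subspaces, the angle between the column spaces of $U$ and $\Lambda$ is $O_p(\varrho)$. Thus $H=\Lambda^\top U$ satisfies $\|H^{-1}\|=O_p(N^{-1/2})$.

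Put $\hat F=XUH^{-1}$. Then $\|\hat F-F\|=O_p(\varrho\sqrt M)$, and $\hat P$ projects onto the columns of $\hat F$. It follows that $\|\hat P-P\|=O_p(\varrho)$ and $\|(I-\hat P)F\|=O_p(\varrho\sqrt M)$. The columns of $E$ have maximal norm $O_p(\sqrt M)$. Applying \eqref{eq:events} to the coordinate vectors gives
\[
\max_{j\ge1}|\hat\sigma_j-\sigma_j|=O_p\big(\varrho+\sqrt{(\log N)/M}\big)=o_p(1/\log N).
\]
The same bounds give $\hat\sigma_0\pto\sigma_0$. So \ref{A3} holds with $\hat x_j=(1,\hat\sigma_j)$, and Theorem~\ref{thm:main}(i) applies with $\pi=(0,1)$.

Next, $\|\bar Z-\Lambda\bar f\|=O_p(\sqrt{N/\tM})$. Hence $\hat f=(H^{-1})^\top U^\top\bar Z$ equals $\bar f+O_p(\tM^{-1/2})$, and
\[
\|(F^\top F)^{-1/2}(\hat f-\bar f)\|=O_p((M\tM)^{-1/2})=o_p(\|q\|).
\]
Also, $\|\hat Fx\|/\|Fx\|\pto1$ uniformly in $x\neq0$. Since $\hat q^2=\hat f^\top(\hat F^\top\hat F)^{-1}\hat f+1/\tM$, we get $\hat q/\|q\|\pto1$. Finally, $q^\top\epsilon_0/(\sigma_0\|q\|)$ is standard normal in the Gaussian case, and is asymptotically so by Lyapunov's theorem in the other case.
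\end{proof}

\section{Proof of Theorem~\ref{thm:soft}}\label{app:soft}

Rescaling the data changes only the fixed hyperparameters, so take $\sigma=1$. We work on an event, of probability tending to one, on which \eqref{eq:events} holds and
\[
M/2\le\|e\|^2\le\|Y-F\lambda_0\|^2\le2M,\quad\|E^\top e\|_\infty\le C\sqrt{M\log N},\quad\max_j\|X_j\|^2\le CM.
\]
Let $\bar s=c_0\sqrt{M/\log N}$. The constant $c_0\le1$ will be chosen small, and then $C_0$ large. The constants $c,C$ below depend on neither.

\subsection{Bounds on the Likelihood and the Prior}

Define
\[
\ell(w)=\|Y-Xw\|^2-\|e\|^2,\qquad J(w)=\|F(\hat\lambda_0-\hat\lambda(w))\|^2+M\|w\|^2.
\]
Let $w$ be supported on $s\le\bar s$ donors. Then $\|w\|_1\le\sqrt{sJ(w)/M}$ and $s\log N\le c_0^2M/s$. By \eqref{eq:rss} and \eqref{eq:events},
\begin{equation}\label{eq:lJ}
\begin{split}
|\ell(w)-J(w)|&\le C\sqrt{J(w)\,s\log N}+CJ(w)\sqrt{s(\log N)/M}\\
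&\le Cc_0\{J(w)+M/s\}.
\end{split}
\end{equation}
Because $\lambda_0\ne0$, either $\|w\|_1\ge c$ or $\|\hat\lambda_0-\hat\lambda(w)\|\ge c$. In both cases $J(w)\ge cM/s$. For small $c_0$, it follows that
\begin{equation}\label{eq:llow}
\ell(w)\ge cM/s.
\end{equation}

We now construct a good weight vector for each size $s\le\bar s$. Fix $\delta>0$ such that $(1+\delta)\lambda_0$ is interior to the convex hull of the limiting loadings. Since $\bar s=o(N)$, there are $s$ disjoint groups of donors, each with $(1+\delta)\lambda_0$ in the convex hull of its loadings. The polytope
\[
\Big\{m\in[0,1]^N:\ \sum\nolimits_jm_j=s,\ \sum\nolimits_jm_j\lambda_j=s(1+\delta)\lambda_0\Big\}
\]
is therefore nonempty. A vertex has at most $r+1$ fractional coordinates. Rounding them while preserving their sum gives a set $\gamma_s$ of size $s$ whose mean loading is within $C/s$ of $(1+\delta)\lambda_0$.

Let $\mathcal W_s$ be the set of $w$ supported on $\gamma_s$ whose entries there are within $M^{-2}$ of $1/\{(1+\delta)s\}$. Uniformly in $s\le\bar s$,
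\begin{equation}\label{eq:good}
\sup_{\mathcal W_s}J\le\frac Ms\Big\{\frac1{(1+\delta)^2}+\frac Cs+o(1)\Big\},\qquad\text{and so}\qquad\sup_{\mathcal W_s}\ell\le\frac{CM}s.
\end{equation}
Let $\phi$ range over a fixed compact subset of $(0,\infty)$. Restricting to $\tau\in[1,2]$ and using $M\le N^2$, we find that the prior $\Pi_0$ satisfies
\begin{equation}\label{eq:mass}
\Pi_0(\mathcal W_s\mid\gamma=\gamma_s,\phi)\ge N^{-Cs}.
\end{equation}

\subsection{The Posterior Leaves the Simplex}

Let $\mathcal Z$ be the integral, over the prior, of the ratio of the working likelihood to the true density $\mathcal N(F\lambda_0,I)$ of $Y$. In $\mathcal Z$ we use the unnormalized model weights $e^{-p|\gamma|}$, which sum to at most one if $C_0\ge2$. Restricting the integral to $\mathcal W_s$ and $\phi\in[1,1+1/M]$ gives
\begin{equation}\label{eq:evidence}
\mathcal Z\ge\exp\{-C(M/s+ps)\},\qquad1\le s\le\min(L,\bar s).
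\end{equation}

\emph{Large models.} Suppose $L>\bar s$, since otherwise there is nothing to prove. Taking $s=\lceil\sqrt{M/p}\,\rceil$ in \eqref{eq:evidence} gives $\mathcal Z\ge\exp(-C\sqrt{Mp})$. The vector $Y$ is independent of $X$, so each likelihood ratio has mean one given $X$. The contribution of $|\gamma|>\bar s$ to $\mathcal Z$ thus has mean at most
\[
\sum_{s>\bar s}(Ne^{-p})^s\le2e^{-p\bar s/2}\le2\exp\big(-c_0\sqrt{C_0Mp}/2\big).
\]
For large $C_0$, Markov's inequality shows that $\Pi(|\gamma|>\bar s\mid Y,X)\pto0$.

\emph{Extreme precisions.} If $|\gamma|\le\bar s$, \eqref{eq:llow} gives $\|Y-Xw\|^2\ge M/2$. The likelihood ratio is then at most $\exp\{\frac M2(\log\phi-\phi/2+2)\}$. By \eqref{eq:evidence} with $s=1$, $\mathcal Z\ge e^{-CM}$. So the posterior of $\phi$ concentrates on a fixed compact interval $\mathcal I\subset(0,\infty)$.

\emph{Small models.} Fix integers $s_0<s_1$. Given $\phi\in\mathcal I$, the posterior probability of $|\gamma|\le s_0$ is at most
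\[
\exp\{-cM/s_0+CM/s_1+Cps_1\},
\]
by \eqref{eq:llow}--\eqref{eq:mass}. This tends to zero if $s_1$ is large, since $p=o(M)$. Hence $|\gamma|\to\infty$ in posterior probability.

Now condition on $|\gamma|=s\le\bar s$ and on $\phi\in\mathcal I$. The conditional prior probability of $\mathcal W_s$ is at least $N^{-Cs}$. So, with posterior probability at least $1-1/N$,
\[
\ell(w)\le\sup_{\mathcal W_s}\ell+Cs\log N\le\sup_{\mathcal W_s}\ell+Cc_0^2M/s.
\]
Combine this with \eqref{eq:lJ} and \eqref{eq:good}, and take $c_0$ small. There is $\delta_0>0$, depending only on $\delta$, such that $J(w)\le(1-\delta_0)^2M/s$ with posterior probability tending to one. In particular, $\hat\lambda(w)$ approaches $\lambda_0\ne0$. We conclude that
\begin{equation}\label{eq:wnorm}
c\le\|w\|_1\le1-\delta_0,\qquad c/s\le\|w\|^2\le1/s,\qquad\|B(w)\|\le C\sqrt{M/s}.
\end{equation}

\subsection{The Posterior Is Biased}

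Here $O_p$ refers to the joint law of the data and a posterior draw, and $s=|\gamma|$. Since $\|\mu\|_1=1$, \eqref{eq:wnorm} gives $\delta_0/\sqrt s\le\|w-\mu\|\le2$. Let $S=\phi\|w-\mu\|^2/2$, which is bounded. Given the other parameters, $S/\tau$ has density proportional to
\[
x^{s/2-a_1-1}e^{-x}e^{-a_2S/x}.
\]
The last factor is at most one, and it is bounded below for $x\ge1$. For large $s$, the normalized density is thus at most a constant times the $\mathrm{Gamma}(s/2-a_1,1)$ density. Hence $\|w-\mu\|^2/\tau=O_p(s)$. By \eqref{eq:wnorm},
\[
1/\tau=O_p(s^2)=O_p(M),\qquad w^\top(w-\mu)/\tau=O_p(s).
\]

Given the other parameters, $w_\gamma$ is Gaussian with precision $\phi V$, where $V=X_\gamma^\top X_\gamma+\tau^{-1}I$. The vector $X_\gamma^\top(Y-Xw)-(w_\gamma-\mu_\gamma)/\tau$ then has law $\mathcal N(0,V/\phi)$. Its norm is $O_p(\sqrt{\mathrm{tr}\,V})=O_p(\sqrt{sM})$. Taking the inner product with $w_\gamma$ gives
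\[
(Xw)^\top(Y-Xw)=O_p(\sqrt M).
\]
Splitting the same inner product along $P$ and $I-P$ gives
\[
(Xw)^\top(Y-Xw)=\sqrt M\,\hat\lambda(w)^\top B(w)+w^\top E^\top e-\|(I-P)Ew\|^2.
\]
By \eqref{eq:events} and \eqref{eq:wnorm}, the last squared norm is at least $cM/s$. Also, $|w^\top E^\top e|\le C\sqrt{M\log N}\le Cc_0M/s$. For small $c_0$, therefore, $\hat\lambda(w)^\top B(w)\ge c\sqrt M/s-O_p(1)$.

The formula for $B(w)$ shows that $(\hat\lambda_0-\hat\lambda(w))^\top B(w)\ge0$. By \eqref{eq:wnorm}, $(\hat\lambda_0-\lambda_0)^\top B(w)=O_p(1)$. Hence
\[
\lambda_0^\top B(w)\ge c\sqrt M/s-O_p(1)\ge(c/c_0)\sqrt{\log N}-O_p(1).
\]
Choosing $c_0$ so small that $c/c_0>2A$ proves the first assertion.

Finally, assume (D). With probability tending to one, $|R(w)|\le\max_j|y_j|\le2\sqrt{\log N}$ whenever $\|w\|_1\le1$. Also, $q^\top\epsilon_0=O_p(\|q\|)$ and $|g|\ge c\|q\|$. For large $A$, \eqref{eq:decomp} shows that $\hATT(w)-\ATT$ has the sign of $g\lambda_0$, with posterior probability tending to one. Both endpoints of the credible interval then lie strictly on the same side of the ATT.\qed

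\end{document}
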